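# What Resampling Adds to Over-the-Air Grouping: A Cubic Overlap Law for the Geometric Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ROTAF scheme of Sifaou and Li protects over-the-air federated learning by averaging twice before taking a geometric median. The channel averages the clients within each of $G$ random groups, and the server then averages overlapping sets of $s$ group updates. Groups that are $s$ times larger would give the same variance reduction and the same guaranteed attack tolerance with fewer time slots. We ask whether the second stage achieves anything that larger groups do not.

Suppose that there are $N$ clients, that at most $B\ge1$ of them are Byzantine, and that every honest gradient lies within $\delta$ of the honest mean. For every balanced resampling design operating away from breakdown, we prove that the worst-case mean squared error caused by heterogeneity has order
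$$\delta^2\left(\frac{\omega}{k}+\frac1{k^2}+\frac{kB^2}{N^2}\right),\qquad k=\frac{sN}{G},$$
where $\omega$ is the mean cube of the relative overlap between two resampled sets. The constants do not depend on the dimension. Using each group update $R$ times therefore reduces the first term by a factor of order $\min(R,s^2)$, and no design does better. Larger groups correspond to $R=1$ and ROTAF to $R=s$. Taking $R=s^2$ gains another factor $s$ in this term without any additional transmission.

## I. Introduction

In over-the-air federated learning, clients transmit simultaneously and the server receives a noisy sum of their updates. This saves bandwidth, but it hides the individual updates on which Byzantine-robust aggregation rules operate. The ROTAF scheme [1] splits the $N$ clients at random into $G$ groups of size $m$ and gives each group one time slot. For non-i.i.d. data, the server also applies the resampling step of [2]. It forms $G$ averages of $s$ group updates each, uses every update $s$ times, and takes the geometric median of these averages.

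Each input of the median is thus an average of $k=ms$ clients. The channel could have produced averages of $k$ clients directly, in $G/s$ slots. So what is the resampling step for?

The existing analyses cannot answer this question. The bounds in [1]–[3] control the median through the variance of a single input. Even when both averaging stages are counted, this gives $O(\delta^2/k)$ whether or not the averages overlap. The largest admissible $k$ then gives $O(\delta^2B/N)$, which is also the guarantee for nearest neighbor mixing [4]. That rate is optimal when only the variance of the honest gradients is bounded [2]. However, [1] bounds the deviation of every honest gradient, and under this assumption the error can be much smaller.

Finer results are known for independent samples. Three-term bounds for the scalar and coordinate-wise median of means follow from the Berry–Esseen theorem [5], [6]. For the geometric median, the bound in [6] depends on the dimension and on the inverse covariance. The bounds in [7] are dimension-free, but they require a density and have a bias term of order $k^{-1/2}$. In one dimension, de Juan and Mazuelas [8] show that the best squared bias of the median of means for sub-exponential data has order $(B/N)^{4/3}$. The closest estimator to ours is that of Minsker [9], who takes a scalar median over overlapping unions of blocks and improves the leading constant. In federated learning the target is the mean of a fixed finite population. We show that overlap then changes the order of the error.

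Our contributions are as follows.

1. We bound the aggregation error and the learning error for every balanced resampling design. The bound holds in any dimension, needs no condition on the covariance of the gradients, and includes gradient and channel noise.
2. We prove a matching lower bound on the heterogeneity error of each individual design. A design matters only through the third moment of its overlaps.
3. We find the order-optimal designs and resampling rates. For $B\le N^{1/4}$, an order of $\sqrt N$ slots suffices to reach the error $\delta^2(B/N)^{4/3}$. ROTAF needs an order of $(N/B)^{2/3}$ slots for this. Grouping alone cannot reach it when $B\ll N^{1/4}$.

Section II describes the model. Section III gives the upper and lower bounds, and Section IV uses them to choose the design. Section V concludes. All proofs are in the Appendix.

Throughout, $c$ and $C$ denote positive absolute constants. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when $a\lesssim b\lesssim a$.

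## II. System Model

There are $N=mG$ clients, of which at most $B$ are Byzantine. Honest client $n$ has a loss $f_n:\mathbb R^p\to\mathbb R$. The goal is to find the minimizer $w^*$ of the average $f$ of the honest losses.

### A. Grouped over-the-air transmission

At round $t$, the server broadcasts $w_t$ and draws a fresh uniformly random partition of the clients into $G$ labeled groups of size $m$. As in the analysis of [1], every client takes one local step and no client is silenced by deep fading. After channel inversion and rescaling, the slot of an entirely honest group $g$ yields
$$u_g=\frac1m\sum_{n\in\text{group }g}\big(f_n'(w_t)+\xi_n\big)+z_g,$$
where $\xi_n$ is gradient noise and $z_g$ is channel noise.

**Assumption 1.**

- (i) The loss $f$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
- (ii) Every honest client satisfies $\|f_n'(w)-f'(w)\|\le\delta$ for all $w$.
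- (iii) Given the past, the vectors $\xi_n$ and $z_g$ are centered, mutually independent, and independent of the grouping. The $z_g$ are identically distributed, $\mathbb E\|\xi_n\|^2\le\kappa^2$, and $\mathbb E\|z_g\|^2\le\zeta^2$.

These conditions hold in the setting of [1], where $\zeta$ is determined by the power control.

### B. Byzantine attacks

If group $g$ contains a Byzantine client, then $u_g$ is arbitrary. It may depend on all the data and on all the randomness of the round. As in [1], attackers affect only the slots of their own groups.

## III. The Error of the Resampled Geometric Median

### A. Resampling designs

A *design* with rate $s$ and reuse $R$ is a list $\mathcal S_1,\dots,\mathcal S_M$ of $s$-element subsets of $\{1,\dots,G\}$ in which every group appears exactly $R$ times. Hence $M=RG/s$. The server computes
$$\tilde u_i=\frac1s\sum_{g\in\mathcal S_i}u_g,\qquad w_{t+1}=w_t-\eta\,\operatorname{geomed}(\tilde u_1,\dots,\tilde u_M).$$
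The geometric median minimizes the sum of the distances to its inputs. If the minimizers form a segment, we take its midpoint. The aggregation error is
$$e_t=\operatorname{geomed}(\tilde u_1,\dots,\tilde u_M)-f'(w_t).$$

For $R=1$ the sets are disjoint. This is bucketing [2], and apart from channel noise it is the same as using groups of size $ms$. The resampling step of ROTAF has $R=s$. We take the $s$ updates within one average to be distinct, and we do not treat the variant that allows repetitions within an average.

Put
$$k=ms,\qquad q=\frac sG=\frac kN,\qquad \beta=Bq .$$
Each group lies in a fraction $q$ of the sets. So at most a fraction $\beta$ of the $\tilde u_i$ are contaminated, whatever the value of $R$. Define
$$\tau_{ij}=\frac{|\mathcal S_i\cap\mathcal S_j|}{s},\qquad \omega=\frac1{M^2}\sum_{i,j=1}^M\tau_{ij}^3,\qquad \Psi=\frac\omega k+\frac1{k^2}+\frac{kB^2}{N^2}.$$

### B. Convergence analysis

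**Theorem 1.** *Let Assumption 1 hold and let $1\le B<G/(2s)$. For every design, every dimension and every attack,*
$$\mathbb E\|e_t\|^2\le A:=\frac{C}{(1-2\beta)^2}\left(\delta^2\Psi+\frac{\kappa^2}{k}+\frac{\zeta^2}{s}\right).$$
*If $0<\eta\le1/L$, then*
$$\mathbb E\|w_t-w^*\|^2\le(1-\eta\mu)^t\|w_0-w^*\|^2+\frac A{\mu^2}.$$

The condition on $B$ is that of [1]. Since $\Psi\le3/k$, the theorem recovers the variance-based rate, and it improves the heterogeneity term by the factor $\omega+1/k+\beta^2$. If the design is drawn at random, independently of the grouping and the noise, the theorem holds with $\mathbb E\omega$ in place of $\omega$.

The next result shows that $\Psi$ is the correct order for each design separately.

**Theorem 2.** *Let $s\le G/8$, $1\le B<G/(2s)$, $p\ge N+1$ and $\kappa=\zeta=0$. For every design, there are quadratic losses satisfying Assumption 1 with $L=\mu$, and an attack by at most $B$ clients, such that*
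$$\mathbb E\|e_t\|^2\ge c\,\delta^2\Psi\quad\text{for all }t.$$
*For every $0<\eta\le1/\mu$, there is also such an instance with*
$$\lim_{t\to\infty}\mathbb E\|w_t-w^*\|^2\ge\frac{c\,\delta^2}{\mu^2}\left(\eta\mu\,\frac\omega k+\frac1{k^2}+\frac{kB^2}{N^2}\right).$$

The three terms have different causes. The term $1/k^2$ is the squared bias due to skewed gradients, and it is present even when nobody attacks. The term $kB^2/N^2$ is the squared bias that attackers can create. Neither depends on how the averages overlap.

The term $\omega/k$ comes from the random grouping. The median is driven by the average of the unit vectors pointing from the true gradient to its inputs. Expand this average by degree in the client membership indicators. The linear part cancels exactly, because every client is used equally often. The quadratic part is small, because the unit vector is an odd function of a nearly Gaussian input. The cubic part is the first to survive.

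## IV. Choosing the Design

### A. How often should an update be reused?

When $s$ divides $G$, the following procedure gives a design with any prescribed reuse.

> **Algorithm 1 ($R$-fold bucketing).**
> 1. Draw $R$ independent uniform partitions of the $G$ groups into sets of size $s$.
> 2. Average the received updates over each of the $RG/s$ sets.
> 3. Return the geometric median of all these averages.

For $R=s$, this is one way to implement the resampling step of ROTAF.

Let $\mathcal E$ denote the supremum of $\mathbb E\|e_t\|^2$ over all dimensions, losses and attacks, with $\kappa=\zeta=0$. Theorems 1 and 2 give $\mathcal E\asymp\delta^2\Psi$ whenever $B\ge1$ and $s\le G/(8B)$.

**Theorem 3.** *Let $B\ge1$ and $s\le G/(8B)$. Every design with rate $s$ and reuse $R$ satisfies*
$$\mathcal E\gtrsim\delta^2\left(\frac1{N\min(R,s^2)}+\frac1{k^2}+\frac{kB^2}{N^2}\right).$$
*If $s$ divides $G$, Algorithm 1 attains this bound up to an absolute constant.*

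This answers the question of the Introduction. Larger groups leave an error of order at least $\delta^2/N$ throughout this range. The resampling step of ROTAF lowers that term to $\delta^2/(Ns)$. Reusing each update $s^2$ times lowers it to $\delta^2/(Ns^2)$, and further reuse does not change the order. Increasing $R$ costs only computation at the server.

### B. The best accuracy with $G$ slots

**Corollary 4.** *Let $B\ge1$, let $G\ge8B$ be a power of two, and let $a\in\{0,1,2\}$. The smallest value of $\mathcal E$ over all rates $s\le G/(8B)$ and all designs with $R=s^a$ has order*
$$\delta^2\left[\frac1N\Big(\frac{B^2}G\Big)^{\frac a{a+1}}+\frac{B^2}{NG}+\Big(\frac BN\Big)^{4/3}\right].$$
*It is attained with*
$$s\asymp s^*:=\max\left\{1,\ \Big(\frac G{B^2}\Big)^{\frac1{a+1}},\ \frac G{(B^2N)^{1/3}}\right\}.$$
*No choice of $R$ improves on the order obtained for $a=2$.*

For $G\le B^2$, the three choices of $a$ give the same order, so overlap does not help. For $G\gg B^2$ they can differ polynomially, as Table I shows.

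**Table I.** Orders of magnitude for $\delta=1$, with $s$ optimized in the last two columns.

| Scheme | Overlap term | Error for $B=1$, $G=\sqrt N$ | Slots needed for error $(B/N)^{4/3}$ when $B\ll N^{1/4}$ |
|---|---|---|---|
| Larger groups, $R=1$ | $1/N$ | $N^{-1}$ | not attainable |
| ROTAF, $R=s$ | $1/(Ns)$ | $N^{-5/4}$ | $(N/B)^{2/3}$ |
| Algorithm 1, $R=s^2$ | $1/(Ns^2)$ | $N^{-4/3}$ | $\sqrt N$ |

These comparisons concern the heterogeneity error. When channel noise dominates, larger groups retain the advantage of a larger coherent gain.

## V. Conclusion

Resampling does more than imitate larger groups. It leaves the order of the two bias terms unchanged, and it reduces the error caused by random grouping according to the third moment of the overlaps. The full benefit requires using each group update about $s^2$ times.

Our lower bounds concern the geometric median and are not minimax bounds over all aggregation rules. We do not claim that the noise terms of Theorem 1 are sharp. Without noise, the two bounds on the limiting learning error match when $\eta\mu\asymp1$. They also match for every step size when the overlap term does not dominate, which includes the tuning of Corollary 4. The dependence on $\eta$ in the remaining case is open.

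## Appendix

### A. Notation and preliminary lemmas

Fix a round, condition on the past, and rescale so that $\delta=1$. The case $\delta=0$ follows by a limit. Put $x_n=f_n'(w_t)-f'(w_t)$ for honest clients, and $x_n=\xi_n=0$ for Byzantine clients. Then $\sum_nx_n=0$ and $\|x_n\|\le1$.

Generate the grouping by a uniform permutation $\pi$ that maps $N$ positions, $m$ per group, to clients. Let $I_i$ be the set of positions of the groups in $\mathcal S_i$, and let $A_i=\pi(I_i)$. Define
$$X_i=\sum_{n\in A_i}x_n,\qquad W_i=\sum_{n\in A_i}\xi_n+m\sum_{g\in\mathcal S_i}z_g,\qquad U_i=X_i+W_i .$$
Then $Z:=ke_t$ is a geometric median of the $U_i$ after at most a fraction $\beta$ of them have been replaced.

We write $\operatorname{avg}$ for an average over $i$ or over $(i,j)$, and we drop the index when only the law of one term matters. Since every group appears $R$ times, $\operatorname{avg}_j\tau_{ij}=q$ for each $i$. Set
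$$\Sigma=q\sum_nx_nx_n^\top,\qquad\sigma^2=\operatorname{tr}\Sigma\le k,\qquad\nu^2=1+k\kappa^2+m^2s\zeta^2 .$$
We have $\mathbb E\|X\|^2\le\sigma^2$, $\mathbb E[W\mid\pi]=0$ and $\mathbb E[\|W\|^2\mid\pi]\le\nu^2$.

We use four known results.

**(F1)** (Höglund [10].) Let $Y$ be the sum of a fraction $q'$ of the numbers $y_n$, sampled without replacement, where $\sum y_n=0$. The distribution function of $Y/\sqrt{q'(1-q')\sum y_n^2}$ differs from the standard normal distribution function $\Phi$ by at most
$$\frac{C\sum|y_n|^3}{\sqrt{q'(1-q')}\,(\sum y_n^2)^{3/2}} .$$

**(F2)** (Hoeffding [11], Rosenthal [12].) The expectation of a convex function of a sample sum is no larger without replacement than with replacement. For independent centered $\chi_j$ and $r\ge2$,
$$\mathbb E\Big|\sum\chi_j\Big|^r\le C_r\Big[\Big(\sum\mathbb E\chi_j^2\Big)^{r/2}+\sum\mathbb E|\chi_j|^r\Big].$$

**(F3)** (Finner [13].) Let $\varphi_i\ge0$ be functions of independent variables, each of which enters at most $1/b$ of the functions. Then $\mathbb E\prod\varphi_i^b\le\prod(\mathbb E\varphi_i)^b$.

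**(F4)** (The Johnson scheme [14], [15].) For $k\le N/2$, the functions of a uniform $k$-set $A\subset\{1,\dots,N\}$ decompose orthogonally as $V_0\oplus\dots\oplus V_k$. The space $V_l$ is spanned by the products
$$\chi(A)=\prod_{r=1}^l\big(1_A(a_r)-1_A(b_r)\big)$$
with $2l$ distinct indices. The sum $V_0\oplus\dots\oplus V_l$ consists of the polynomials of degree at most $l$ in the indicators. The operator that averages a function over all $k$-sets $A'$ with $|A\cap A'|=d$ acts on $V_l$ as a scalar $Q_l(d)\in[-1,1]$.

Write $(a)_j$ for the falling factorial. Apply this operator to $\chi$ at a set that contains all the $a_r$ and none of the $b_r$. This gives
$$Q_l(d)=\sum_{j=0}^l(-1)^j\binom lj\frac{(d)_{l-j}}{(k)_{l-j}}\,\frac{(k-d)_j}{(N-k)_j}.\tag{1}$$
The pair $(A_i,A_j)$ is uniform among pairs with intersection size $k\tau_{ij}$. If the component of a function $h$ in $V_l$ has squared norm $\alpha_l$, it follows that
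$$\operatorname{Var}\big(\operatorname{avg}h(A_i)\big)=\sum_{l\ge1}\alpha_l\bar Q_l,\qquad\bar Q_l:=\operatorname{avg}Q_l(k\tau_{ij}).\tag{2}$$
Taking $h\in V_l$ shows that $\bar Q_l\ge0$. Also $Q_1(k\tau)=(\tau-q)/(1-q)$, so $\bar Q_1=0$. Formula (2) is a finite-population form of the overlap formula for incomplete U-statistics [16].

The first lemma is the Brascamp–Lieb inequality for permutations [17], [18], combined with (F3). We include its short semigroup proof.

**Lemma 5.** *If $h_i=h(X_i,U_i)$ for a bounded real function $h$, then*
$$\mathbb E\exp\Big(\frac{\operatorname{avg}h_i}{2q}\Big)\le\big(\mathbb Ee^{h_1}\big)^{1/(2q)}.$$
*Consequently $\operatorname{Var}(\operatorname{avg}h_i)\le2q\operatorname{Var}(h_1)$. If the $h_i$ are indicators with mean $\rho$ and average $\hat\rho$, then for $a\ge0$,*
$$\mathbb P(\hat\rho\le\rho/2)\le e^{-\rho/(16q)},\qquad\mathbb P(\hat\rho\ge2\rho+a)\le e^{-a/(2q)},\qquad\mathbb P(\hat\rho\ge\tfrac14)\le(16\rho)^{1/(8q)}.\tag{3}$$

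*Proof.* Let $b=1/(2R)$, so that $bM=1/(2q)$. The function $\varphi_i(\pi)=\mathbb E[e^{h_i}\mid\pi]$ depends only on $\pi(I_i)$. Given $\pi$, the noises of different groups are independent. By (F3), the left side is therefore at most $\mathbb E\Pi$, where $\Pi=\prod_i\varphi_i^b$.

Evolve each $\varphi_i$ by $\dot\varphi_i(\pi)=\sum_\varsigma(\varphi_i(\pi\varsigma)-\varphi_i(\pi))$, where $\varsigma$ ranges over all transpositions. The set of transpositions is invariant under conjugation, so $\varphi_i$ remains a function of $\pi(I_i)$. It converges to its mean.

For a fixed $\varsigma$, at most $2R$ of the ratios $r_i=\varphi_i(\pi\varsigma)/\varphi_i(\pi)$ differ from one. The arithmetic–geometric mean inequality gives $b\sum_i(r_i-1)\ge\prod_ir_i^b-1$. Hence the time derivative of $\mathbb E\Pi$ is at least $\sum_\varsigma\mathbb E[\Pi(\pi\varsigma)-\Pi(\pi)]=0$. So $\mathbb E\Pi$ is at most its limit $\prod_i(\mathbb E\varphi_i)^b$, which proves the first claim.

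For the variance, replace $h$ by $\lambda(h-\mathbb Eh_1)$ and let $\lambda\to0$. The three bounds in (3) follow from Markov's inequality applied with $\lambda h$, where $e^\lambda=1/2$, $e$ and $1/\rho$, respectively. ∎

In the next two lemmas, $q\le1/8$, and $y_1,\dots,y_N$ are real numbers with $\sum y_n=0$ and $q\sum y_n^2=1$. Put
$$Y_J=\sum_{n\in J}y_n,\qquad\gamma_J=q\sum_{n\in J}y_n^2,\qquad\Lambda_r=q\sum_n|y_n|^r .$$
Hölder's inequality gives $\Lambda_3\le\Lambda_6^{1/4}$ and $\Lambda_4\le\Lambda_6^{1/2}$.

**Lemma 6.** *Let $|J|=d\le k/2$, $q'=(k-d)/(N-d)$ and $v=\sqrt{q'(1-q')/q}$. Then $v\in[1/2,1]$, and*
$$\sup_u\left|\mathbb P(Y_A\le u\mid J\subset A)-\Phi\Big(\frac{u-(1-q')Y_J}{v}\Big)\right|\lesssim\Lambda_3+\gamma_J .$$

*Proof.* We have $q/2\le q'\le q$, which gives the range of $v$. We may assume $\gamma_J\le1/4$.

Given $J\subset A$, the set $A\setminus J$ is a uniform sample of a fraction $q'$ of the remaining numbers. So $Y_A$ has conditional mean $(1-q')Y_J$. The centered sum of squares of the remaining numbers is
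$$\sum_{n\notin J}y_n^2-\frac{Y_J^2}{N-d}\in\Big[\frac{1-2\gamma_J}q,\frac1q\Big],$$
and their centered sum of absolute cubes is at most $8\Lambda_3/q$. By (F1), the normal approximation holds with error $O(\Lambda_3)$ at a scale between $v\sqrt{1-2\gamma_J}$ and $v$. Changing the scale to $v$ costs $O(\gamma_J)$. ∎

The cubic overlap enters through the following lemma.

**Lemma 7.** *With $\ell=\min(1,\Lambda_3+\Lambda_6^{1/2})$,*
$$\mathbb E\big(\operatorname{avg}\operatorname{sgn}Y_{A_i}\big)^2\lesssim\omega+q^2+\ell^2 .$$

*Proof.* We may assume $\ell<1$. Let $h(A)=\operatorname{sgn}Y_A$. Lemma 6 with $J=\emptyset$ gives $|\mathbb Eh|\lesssim\ell$. It remains to bound (2), in which $\sum\alpha_l\le1$ and $\bar Q_1=0$.

Write $\tau=d/k$. For $l\ge3$, formula (1) gives
$$|Q_l(d)|\le\min\{1,(\tau+2q)^l\}\le(\tau+2q)^3 .$$
These degrees contribute $O(\omega+q^3)$ in total. For $l=2$, it gives $Q_2(d)\le(d)_2/(k)_2+4q^2$. It therefore suffices to prove that
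$$\alpha_2\frac{(d)_2}{(k)_2}\lesssim\tau^3+q^2+\ell^2.\tag{4}$$
This is trivial if $d\le1$ or $d>k/2$. Otherwise let $J$ be a uniform $d$-subset of $A$, and define $Dh(J)=\mathbb E[h(A)\mid J]$.

Take a product $\chi$ of degree $l$ as in (F4). If $J$ contains both or neither of some pair $a_r,b_r$, then $D\chi(J)=0=\chi(J)$ by symmetry. Otherwise $\chi(A)$ equals $\chi(J)$ when $A$ avoids the other $l$ indices, and is zero when it does not. The adjoint $D^*$ is computed in the same way. We obtain
$$D\chi=\frac{(N-k)_l}{(N-d)_l}\,\chi,\qquad D^*\chi=\frac{(d)_l}{(k)_l}\,\chi .$$
Thus $D$ preserves degrees, and the degree-two component of $Dh$ has squared norm
$$\alpha_2\frac{(d)_2}{(k)_2}\frac{(N-k)_2}{(N-d)_2}\ge\frac{\alpha_2}2\frac{(d)_2}{(k)_2}.$$
This squared norm is at most $\mathbb E(Dh(J)-bY_J)^2$ for any constant $b$, because $Y_J$ has degree one.

Use Lemma 6 together with $|2\Phi(u)-1-\sqrt{2/\pi}\,u|\le|u|^3$. For $b=\sqrt{2/\pi}\,(1-q')/v$ they give
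$$|Dh(J)-bY_J|\lesssim\Lambda_3+\gamma_J+|Y_J|^3 .$$
By (F2), $\mathbb EY_J^6\lesssim\tau^3+\tau\Lambda_6$ and $\mathbb E\gamma_J^2\le q^2(\tau^2+\tau\Lambda_4)\le2q^2$. This proves (4). ∎

To pass to vectors, let $\theta\sim\mathcal N(0,I_p)$ and $\psi(x)=x/\|x\|$, with $\psi(0)=0$. We use the classical identities
$$\|x\|=\sqrt{\pi/2}\;\mathbb E_\theta|\langle\theta,x\rangle|,\qquad\psi(x)=\sqrt{\pi/2}\;\mathbb E_\theta\big[\theta\operatorname{sgn}\langle\theta,x\rangle\big].\tag{5}$$
Suppose $\sigma>0$. Let $\sigma_\theta^2=\theta^\top\Sigma\theta$ and $H_r(\theta)=q\sum_n|\langle\theta,x_n\rangle|^r$. Let $\ell(\theta)$ be the value of $\ell$ for $y_n=\langle\theta,x_n\rangle/\sigma_\theta$.

**Lemma 8.** *For every unit vector $u$, $\ \mathbb E_\theta[(1+\langle\theta,u\rangle^2)\,\ell(\theta)]\lesssim1/\sigma$.*

*Proof.* Since $H_6^{1/2}\le1+H_6$,
$$\ell(\theta)\le\frac2{1+\sigma_\theta^2}+\frac{H_3+H_6}{\sigma_\theta^3}\lesssim\int_0^\infty\Big(e^{-a/2}+a^{1/2}(H_3+H_6)\Big)e^{-a\sigma_\theta^2/2}\,da .$$
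Work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Multiplying the density of $\theta$ by $e^{-a\sigma_\theta^2/2}$ gives $\Delta(a)$ times the density of $\mathcal N(0,(I+a\Sigma)^{-1})$, where
$$\Delta(a)=\prod_j(1+a\lambda_j)^{-1/2}\le(1+a\sigma^2)^{-1/2}.$$
Under the new law, $\langle\theta,u\rangle$ has variance at most one, and $\langle\theta,x_n\rangle$ has variance $b_n=\sum_jx_{nj}^2/(1+a\lambda_j)\le1$.

The first part of the integral thus contributes at most $2\int e^{-a/2}\Delta(a)\,da\lesssim1/\sigma$. By the Cauchy–Schwarz inequality, the second contributes at most a constant times
$$\mathcal I=\int_0^\infty a^{1/2}\Delta(a)\,q\sum_nb_n^{3/2}\,da .$$

Suppose first that $\lambda_1\le\sigma^2/4$. Concavity of the logarithm gives $\Delta(a)\le(1+a\sigma^2/4)^{-2}$. Also $q\sum_nb_n=-2\Delta'/\Delta$. Integration by parts yields $\mathcal I\le\int a^{-1/2}\Delta(a)\,da\lesssim1/\sigma$.

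Suppose now that $\lambda_1>\sigma^2/4$, and let $\Delta_2(a)=\prod_{j\ge2}(1+a\lambda_j)^{-1/2}$. We have
$$b_n^{3/2}\lesssim\frac{x_{n1}^2}{(1+a\lambda_1)^{3/2}}+\sum_{j\ge2}\frac{x_{nj}^2}{1+a\lambda_j}.$$
Since $a^{1/2}(1+a\lambda_1)^{-1/2}\le\lambda_1^{-1/2}$, it follows that
$$\mathcal I\lesssim\int_0^\infty\frac{a^{1/2}\lambda_1}{(1+a\lambda_1)^2}\,da+\lambda_1^{-1/2}\int_0^\infty(-2\Delta_2'(a))\,da\lesssim\lambda_1^{-1/2}\lesssim\frac1\sigma.\qquad∎$$

### B. Proof of Theorem 1

We prove that
$$\mathbb E\|Z\|^2\lesssim(1-2\beta)^{-2}\big[\sigma^2(\omega+\beta^2)+\nu^2\big].\tag{6}$$
Dividing by $k^2$ and using $\sigma^2\le k$ then gives the bound on $e_t$.

Let $F(z)=\operatorname{avg}\|z-U_i\|$, and let $\tilde F$ be the same function for the inputs after the attack. Each clean term of $\tilde F(Z)-\tilde F(0)$ is at least $\|Z\|-2\|U_i\|$, and each contaminated term is at least $-\|Z\|$. Since $\tilde F(Z)\le\tilde F(0)$, we get the standard bound
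$$\|Z\|\le\frac2{(1-2\beta)M}\sum_{i\text{ clean}}\|U_i\|.\tag{7}$$
This proves (6) if $\beta>1/16$ or $\sigma\le K_1\nu$, where $K_1\ge2$ is an absolute constant chosen below. Since $B\ge1$, we may assume from now on that $q\le\beta\le1/16$ and $\sigma>K_1\nu$. In particular $k\ge4$.

**Step 1: small intervals.** Call $\theta$ *typical* if
$$\sigma/K\le\sigma_\theta\le K\sigma,\qquad H_6(\theta)\le K\sigma^2,\qquad\mathbb E\langle\theta,W\rangle^2\le K\nu^2 .$$
For a large absolute constant $K$, the typical directions have Gaussian measure at least $0.9$. This follows from Markov's inequality and from $\mathbb P(\sigma_\theta<\sigma/K)\le e^{1/2}\Delta(K^2/\sigma^2)\le e^{1/2}/K$.

For typical $\theta$ we have $\Lambda_6\lesssim\sigma^{-4}$. Hence $\Lambda_3\lesssim1/\sigma$ and $\gamma_{\{n\}}\le\Lambda_6^{1/3}\lesssim1/\sigma$. Lemma 6 gives, for $r\ge1$ and all $n$,
$$\mathbb P(|\langle\theta,X\rangle|\le r)\lesssim r/\sigma,\qquad\mathbb P(|\langle\theta,X\rangle|\le r\mid n\in A)\lesssim r/\sigma.\tag{8}$$
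For $r\le\sigma$ and either sign, it also gives
$$\mathbb P\big(\pm\langle\theta,X\rangle\in[r/4,3r/4]\big)\ge(cr-C)/\sigma .$$
Given $\pi$, the variance of $\langle\theta,W\rangle$ has the form $a_0+\sum_{n\in A}a_n$, with nonrandom $a_n\ge0$ and $a_0+q\sum_{n\ge1}a_n\le K\nu^2$. Chebyshev's inequality and (8) yield
$$\mathbb P\big(|\langle\theta,X\rangle|\le r,\ |\langle\theta,W\rangle|>r/4\big)\lesssim\frac{\nu^2}{r^2}\cdot\frac r\sigma .$$
Choosing $K_1$ large, we conclude that for typical $\theta$ and either sign,
$$\mathbb P\big(\pm\langle\theta,U\rangle\in[0,r]\big)\ge c_0r/\sigma\qquad\text{for }K_1\nu\le r\le\sigma.\tag{9}$$

If $\|X\|\le r$, the typical $\theta$ with $|\langle\theta,X\rangle|\le r$ have measure at least $0.68-0.1>1/2$. Fubini's theorem and (8) therefore give
$$\mathbb P(\|X\|\le r)\lesssim r/\sigma\qquad\text{for }r\ge1.\tag{10}$$

**Step 2: the slope of $F$ at zero.** Let $T_0=\operatorname{avg}\psi(X_i)$ and $h_\theta=\operatorname{avg}\operatorname{sgn}\langle\theta,X_i\rangle$. Assume $\mathbb E\|T_0\|^2>0$, since otherwise there is nothing to bound. The matrix $\Gamma=\mathbb E[T_0T_0^\top]/\mathbb E\|T_0\|^2$ has trace one. By (5) and the Cauchy–Schwarz inequality,
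$$\mathbb E\|T_0\|^2=\sqrt{\pi/2}\;\mathbb E_\theta\mathbb E[\langle\theta,T_0\rangle h_\theta]\lesssim(\mathbb E\|T_0\|^2)^{1/2}\;\mathbb E_\theta\big[(\theta^\top\Gamma\theta)^{1/2}(\mathbb Eh_\theta^2)^{1/2}\big].$$
Now $(\theta^\top\Gamma\theta)^{1/2}\le1+\theta^\top\Gamma\theta$, which is a convex combination of the weights in Lemma 8. Lemmas 7 and 8 give
$$\mathbb E\|T_0\|^2\lesssim\omega+q^2+\sigma^{-2}.$$

We next add the noise. For $x\ne0$ and every $w$,
$$\|\psi(x+w)-\psi(x)\|\le\frac{2\|w\|}{\|x\|},\qquad\|\psi(x+w)-\psi(x)-\psi'(x)w\|\lesssim\frac{\|w\|^2}{\|x\|^2}.$$
The second bound is Taylor's theorem when $\|w\|\le\|x\|/2$, and follows from the first otherwise.

Let $h_i=\psi(U_i)-\psi(X_i)$. Since $W_i$ is centered given $\pi$, both $\|\mathbb E[h_i\mid\pi]\|$ and $\mathbb E[\|h_i\|^2\mid\pi]$ are at most $C\min(1,\nu^2/\|X_i\|^2)$. By (10),
$$\mathbb E\min(1,\nu^2/\|X\|^2)\le\int_0^1\mathbb P(\|X\|\le\nu/\sqrt a)\,da\lesssim\nu/\sigma .$$
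The variance bound of Lemma 5, applied to each coordinate, gives $\mathbb E\|\operatorname{avg}h_i\|^2\lesssim\nu^2/\sigma^2+q\nu/\sigma$. Hence $T=\operatorname{avg}\psi(U_i)$ satisfies
$$\mathbb E\|T\|^2\lesssim\omega+q^2+\nu^2/\sigma^2.\tag{11}$$

**Step 3: the curvature of $F$.** Fix $r\in[K_1\nu,\sigma]$. Call $\theta$ *good* if each of the intervals $[0,r]$ and $[-r,0]$ contains at least a fraction $c_0r/(2\sigma)$ of the numbers $\langle\theta,U_i\rangle$.

By (3) and (9), a fixed typical $\theta$ fails to be good with probability at most $2e^{-c_0r/(16\sigma q)}$. By Markov's inequality, the typical directions that fail have measure at most $0.4$, except on an event $\mathcal B_r$ with
$$\mathbb P(\mathcal B_r)\le5e^{-c_0r/(16\sigma q)}.$$
Outside $\mathcal B_r$, the good directions thus have measure at least $0.5$.

Write $a=\langle\theta,z\rangle$ and $a_i=\langle\theta,U_i\rangle$. By (5),
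$$F(z)-F(0)+\langle T,z\rangle=\sqrt{\pi/2}\;\mathbb E_\theta\operatorname{avg}\big[\,|a-a_i|-|a_i|+a\operatorname{sgn}a_i\,\big].$$
Each bracket is nonnegative, and it is at least $|a|$ when $a_i$ lies between $0$ and $a/2$. If $\|z\|=4r$, then $|a|\ge2r$ on a set of measure greater than $0.6$. Outside $\mathcal B_r$, this set meets the good directions in measure at least $0.1$. So outside $\mathcal B_r$,
$$F(z)-F(0)+\langle T,z\rangle\ge c_1r^2/\sigma\qquad\text{for all }z\text{ with }\|z\|=4r .$$

The attack changes $F(z)-F(0)$ by at most $2\beta\|z\|$. If $\|Z\|\ge4r$, convexity gives a point $z$ with $\|z\|=4r$ and $\tilde F(z)\le\tilde F(0)$. Therefore
$$\mathbb P(\|Z\|\ge4r)\le\mathbb P\Big(\|T\|+2\beta\ge\frac{c_1r}{4\sigma}\Big)+\mathbb P(\mathcal B_r).$$
Multiply by $r$ and integrate over $[0,\sigma]$, using the trivial bound for $r<K_1\nu$. With (11) and $q\le\beta$, this gives
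$$\mathbb E\min(\|Z\|,4\sigma)^2\lesssim\nu^2+\sigma^2(\omega+\beta^2).\tag{12}$$

**Step 4: the far tail.** Suppose that fewer than a quarter of the $U_i$ have norm greater than $r$. After the attack, a fraction $\phi\ge5/8$ of the inputs then have norm at most $r$. Hence
$$0\ge\tilde F(Z)-\tilde F(0)\ge\phi(\|Z\|-2r)-(1-\phi)\|Z\|,$$
so $\|Z\|\le5r$. Since $\mathbb P(\|U\|>r)\le2\sigma^2/r^2$, the last bound in (3) gives
$$\mathbb P(\|Z\|>5r)\le(32\sigma^2/r^2)^{1/(8q)}.$$
The exponent is at least two, so
$$\int_{8\sigma}^\infty r\,\mathbb P(\|Z\|>5r)\,dr\lesssim\sigma^22^{-1/(8q)}\lesssim\sigma^2q^2 .$$
Together with (12) and $\min(\|Z\|,40\sigma)\le10\min(\|Z\|,4\sigma)$, this proves (6).

**Step 5: convergence.** For $\eta\le1/L$, an exact gradient step contracts the distance to $w^*$ by the factor $1-\eta\mu$. Thus $\|w_{t+1}-w^*\|\le(1-\eta\mu)\|w_t-w^*\|+\eta\|e_t\|$. By convexity of the square,
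$$\mathbb E\|w_{t+1}-w^*\|^2\le(1-\eta\mu)\,\mathbb E\|w_t-w^*\|^2+\eta\mu\,A/\mu^2 .$$
Iterating completes the proof. ∎

### C. Proof of Theorem 2

If $\beta>1/8$, replace $B$ by $\lfloor1/(8q)\rfloor$, which changes $\Psi$ by at most a constant factor. So assume $q\le\beta\le1/8$.

We use the losses $f_n(w)=\frac\mu2\|w\|^2+\delta\langle x_n,w\rangle$, where the honest $x_n$ sum to zero. Attackers, when present, send $f'(w_t)$ plus a fixed vector. Then $w^*=0$, and the errors $e_t=\delta Z/k$ are i.i.d. across rounds. We give one instance for each term of $\Psi$.

**Instance 1: skewness.** There are no attackers, and the $x_n$ lie on a line. Let $j=\lfloor1/(4q)\rfloor$. Put $x_n=1-j/N$ for $n\le j$, and $x_n=-j/N$ otherwise.

At most a fraction $jq\le1/4$ of the sets $A_i$ contain one of the first $j$ clients. All the other $X_i$ equal $-jq$, so $Z=-jq$ always. Hence $|\mathbb EZ|\ge1/8$.

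**Instance 2: an attack.** Let $v_0,\dots,v_{N-B}$ be orthonormal, and let $\bar v$ be the mean of $v_1,\dots,v_{N-B}$. Honest client $n\le N-B$ has $x_n=v_n-\bar v$. Each attacker behaves as if its $x_n$ were $7\sqrt k\,v_0-\bar v$.

Translate all inputs by $k\bar v$. Call the results $P_i$, their median $Z'$, and their mean distance function $\tilde F$. A clean $P_i$ equals $\sum_{n\in A_i}v_n$. A contaminated $P_i$ has $v_0$-coordinate at least $7\sqrt k$, and its remaining part has norm at most $\sqrt k$. Let $\hat\beta\le1/8$ be the contaminated fraction. By (7), $\|Z'\|\le3\sqrt k$.

For clean $i$ and $j$,
$$\|P_i-P_j\|=\sqrt{2k(1-\tau_{ij})}\ge\sqrt{2k}\,(1-\tau_{ij}).$$
So for every clean $j$,
$$\tilde F(P_j)-\tilde F(0)\ge\sqrt k\,\big[(\sqrt2-1)(1-\hat\beta)-\sqrt2\,q-\hat\beta\big]\ge\sqrt k/20 .$$
Since $\tilde F$ is 1-Lipschitz and $\tilde F(Z')\le\tilde F(0)$, we get $\|Z'-P_j\|\ge\sqrt k/20$ for every clean $j$.

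In particular $Z'$ is not an input, so $\sum_i\psi(P_i-Z')=0$. For contaminated $i$, the vector $P_i-Z'$ has $v_0$-coordinate at least $4\sqrt k$ and remaining part of norm at most $4\sqrt k$. The $v_0$-coordinate of the stationarity equation therefore gives
$$\frac{\hat\beta}2\le\frac1M\sum_{i\text{ clean}}\frac{\langle Z',v_0\rangle}{\|Z'-P_i\|}\le\frac{20\langle Z',v_0\rangle}{\sqrt k}.$$
Finally, $\langle Z,v_0\rangle=\langle Z',v_0\rangle$ and $\mathbb E\hat\beta\ge1-(1-q)^B\ge\beta/2$. Hence $\|\mathbb EZ\|\ge\beta\sqrt k/80$.

**Instance 3: overlap.** Let $K_2$ be a large absolute constant. If $\omega<K_2(q^2+1/k)$, one of the first two instances already gives $\mathbb E\|Z\|^2\gtrsim k^2\Psi$. So assume
$$\omega\ge K_2(q^2+1/k),$$
which forces $k\ge K_2$. There are no attackers. The $x_n$ equal $+1$ and $-1$ in equal numbers, with one zero if $N$ is odd. Let $T=\operatorname{avg}\operatorname{sgn}X_i$, and let $\alpha_l$ be the weights of $\operatorname{sgn}X$ in (2).

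We first show that $\alpha_2+\alpha_3\ge1/10$. By (F1) and (F2), the standardized variable $\hat X=X/\sqrt{\mathbb EX^2}$ converges to a standard normal variable, together with all its moments, as $k\to\infty$. The convergence is uniform over $N\ge8k$.

By symmetry, $\alpha_0=0$. The component in $V_1$ is invariant under the permutations that preserve $(x_n)$, and it changes sign under those that negate $(x_n)$. It is therefore a multiple of $X$, and $\alpha_1=(\mathbb E|\hat X|)^2\to2/\pi$.

By (F4), $\alpha_1+\alpha_2+\alpha_3$ is at least the squared norm of the projection of $\operatorname{sgn}X$ on the span of $\hat X$ and $\hat X^3-3\hat X$. That squared norm tends to $2/\pi+1/(3\pi)$. Since $1/(3\pi)>1/10$, the claim holds for large $K_2$.

For $l=2,3$, formula (1) gives $Q_l(k\tau)\ge\tau^3-C(q\tau+q^2+1/k)$. Since $\operatorname{avg}\tau_{ij}=q$, we get $\bar Q_2,\bar Q_3\ge\omega/2$ for large $K_2$. All terms of (2) are nonnegative, so
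$$\mathbb ET^2\ge\omega/20.\tag{13}$$

It remains to transfer (13) to the median. Let $\hat\rho(r)$ be the fraction of indices with $|X_i|\le r$. At most half of the $X_i$ exceed $|Z|$, and at most half lie below $-|Z|$. It follows that $|T|\le2\hat\rho(|Z|)$.

Let $b=q+k^{-1/2}$ and $r_j=jb\sqrt k$ for $j\ge1$. By (F1), $\mathbb E\hat\rho(r_j)\le C_0jb$. The second bound in (3) gives
$$\mathbb P\big(\hat\rho(r_j)\ge(2C_0+1)jb+a\big)\le e^{-j/2}e^{-a/(2q)}.$$
By a union bound, $\Theta=\sup_j\big(\hat\rho(r_j)-(2C_0+1)jb\big)_+$ satisfies $\mathbb E\Theta^2\lesssim q^2$. Taking the first $j$ with $r_j\ge|Z|$ gives $|T|\lesssim|Z|/\sqrt k+b+\Theta$. By (13),
$$\omega\le C\big(\mathbb EZ^2/k+q^2+1/k\big),$$
where $C$ does not depend on $K_2$. For $K_2\ge2C$, this yields $\mathbb EZ^2\gtrsim k\omega$.

The worst of the three instances proves the first claim. For the second, $w_{t+1}=(1-\eta\mu)w_t-\eta e_t$ with i.i.d. errors, so
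$$\lim_{t\to\infty}\mathbb E\|w_t\|^2=\frac{\|\mathbb Ee_0\|^2}{\mu^2}+\frac{\eta\,\mathbb E\|e_0-\mathbb Ee_0\|^2}{\mu(2-\eta\mu)}\ge\frac1{\mu^2}\max\Big\{\|\mathbb Ee_0\|^2,\ \frac{\eta\mu}2\,\mathbb E\|e_0\|^2\Big\}.$$
Instances 1 and 2 supply the two bias terms, and the first claim supplies the term $\eta\mu\,\omega/k$. ∎

### D. Proofs of Theorem 3 and Corollary 4

The diagonal pairs give $\omega\ge1/M=q/R$. Every nonzero $\tau_{ij}$ is at least $1/s$, so also $\omega\ge\operatorname{avg}\tau_{ij}/s^2=q/s^2$. Since $q/k=1/N$,
$$\frac\omega k\ge\frac1{N\min(R,s^2)}.$$
Theorem 2 now gives the lower bound. Its three instances do not depend on the sets $\mathcal S_i$, so the bound also holds for random designs.

In Algorithm 1, pairs of sets from the same partition contribute exactly $1/M$ to $\omega$. For sets from different partitions, the intersection size $O$ is hypergeometric, and $\mathbb E(O)_j\le\lambda^j$ with $\lambda=sq$. Hence
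$$\mathbb EO^3\le\lambda+3\lambda^2+\lambda^3\le\tfrac52(\lambda+\lambda^3),\qquad\mathbb E\omega\le\frac qR+\frac52\Big(\frac q{s^2}+q^3\Big).$$
Since $q^3\le\beta^2$, Theorem 1 gives the matching upper bound. This proves Theorem 3. Some realization of Algorithm 1 has $\omega\le\mathbb E\omega$, so a fixed design attains the bound as well.

For $R=s^a$, the expression to minimize is
$$\frac1{Ns^a}+\frac{G^2}{N^2s^2}+\frac{sB^2}{NG}.$$
Its last term is at least $B^2/(NG)$. The weighted geometric mean of the first and last terms, with weights $1/(a+1)$ and $a/(a+1)$, is $N^{-1}(B^2/G)^{a/(a+1)}$. That of the last two terms, with weights $1/3$ and $2/3$, is $(B/N)^{4/3}$. This proves the lower bound in Corollary 4. Since $\min(R,s^2)\le s^2$, the lower bound for $a=2$ applies to every $R$.

For the upper bound, note that $s^*\le G/B$. Let $s$ be the largest power of two not exceeding $\max(1,s^*/8)$. Then $s$ divides $G$, $s\le G/(8B)$, and $s^*/16\le s\le s^*$. Substituting this value gives the stated order. ∎
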